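\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}

\title{Exact limits of nonlinear feedback for linearly monitored\\ quantum oscillators with inefficient detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regulation of quantum oscillators by arbitrary feedback Hamiltonians, without assuming Gaussian states. The diffusive detectors and Markovian baths are fixed and couple linearly to position and momentum. Fourth moments are assumed finite, and the controller may use a quantum memory as long as it does not accumulate entropy at a positive rate. We show that the long-run covariance obeys one explicit convex inequality. For a single oscillator, it follows that no such controller outperforms Gaussian control in any positive definite long-run quadratic cost. In particular, position monitoring with efficiency $\eta$ and no bath raises the Robertson--Schr\"odinger bound on the long-run covariance to $\hbar^2/(4\eta)$, so the cooling limit of $(\eta^{-1/2}-1)/2$ quanta also holds for nonlinear feedback. For two oscillators, nonlinear feedback can be strictly better than Gaussian control. If unbounded memory and instantaneous unitaries are allowed, the inequality characterizes the attainable second moments of any number of oscillators, up to closure. With the same resources, one oscillator with inefficient position and momentum detectors and no bath can be held at mean purity $1-\epsilon$. The least mean energy this requires grows like $\ln(1/\epsilon)$, with a constant that we determine.
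\end{abstract}

\section{INTRODUCTION}

Measurement-based feedback can now cool mechanical oscillators to less than one quantum of motion \cite{rossi,magrini,tebben}. The benchmark for such experiments is the occupation
\begin{equation}\label{eq:neta}
n_\eta=\frac12\left(\frac1{\sqrt\eta}-1\right),
\end{equation}
where $\eta$ is the efficiency of the detector. It implies that $\eta>1/9$ is needed to go below one quantum. This limit comes from linear-quadratic-Gaussian control \cite{dj,wd,wm}, in which the trap is harmonic and the feedback is a force.

The starting point of this paper is the work of Sabbagh, Movilla Miangolarra and Georgiou \cite{smg}. They consider a harmonic oscillator in a Gaussian state, whose position and momentum are monitored with strengths $k_x,k_p$ and efficiencies $\eta_x,\eta_p$. They show that the stationary covariance $\Sigma$, with diagonal entries $v^x,v^p$, satisfies
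\begin{equation}\label{eq:smg}
\det\Sigma=\frac{\hbar^2}{4}\,\frac{k_xv^x+k_pv^p}{\eta_xk_xv^x+\eta_pk_pv^p},
\end{equation}
so that the purity is at most $\sqrt{\max(\eta_x,\eta_p)}$. The sequel \cite{smjg} extends the purity bound to time-varying measurement angles, again for Gaussian states.

We ask whether these limits belong to the detectors or to the Gaussian model. There is reason to suspect the latter. An anharmonic Hamiltonian can move the eigenvectors of a mixed state far apart in phase space, where even a poor detector distinguishes them quickly. We therefore fix the detectors and baths and allow every feedback Hamiltonian. We only require finite fourth moments and that no entropy be stored at a positive rate. The answer has three parts.
\begin{itemize}
\item[i)] For one oscillator, the limits on the covariance belong to the detectors. Equation \eqref{eq:smg} becomes a lower bound for the long-run covariance under every controller, and \eqref{eq:neta} cannot be beaten without a colder bath. Gaussian control is optimal for every positive definite long-run quadratic cost (Theorems \ref{thm:main} and \ref{thm:one}).
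\item[ii)] For two oscillators, Gaussian control can be suboptimal, even among memoryless controllers (Proposition \ref{prop:two}). When unbounded memory and instantaneous unitaries are allowed, the exact limit for any number of oscillators is one convex inequality (Theorem \ref{thm:region}).
\item[iii)] The limit on purity belongs to the Gaussian model. With the same resources and the detectors of \cite{smg}, any mean purity below one can be sustained, at an energy cost that we determine to leading order (Theorem \ref{thm:purity}).
\end{itemize}

We are not aware of an earlier sharp bound of this kind for non-quadratic Hamiltonians. The attainable thermodynamic cooling bound of \cite{kumasaki} concerns Gaussian systems with linear feedback. The comparison in \cite{jnsj} traces cooling limits to the linearity of the coupling to the probe, which we retain. Bounds for general feedback are known for other quantities, such as the precision of currents \cite{tojo} and the speed of purification \cite{liu}.

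Our method is an entropy balance, in the spirit of the classical analysis of the Kalman--Bucy filter in \cite{mitter,sandberg}. The entropy drift of a finite-dimensional quantum filter was computed by Gough and Amini \cite{gough}. We carry their calculation over to unbounded couplings and combine it with quantum Cram\'er--Rao inequalities \cite{petz,lr}. That Gaussian states extremize entropic quantities at fixed covariance is a familiar principle \cite{eisert,genoni}; see \cite{hkv} for the entropy rate of an unmonitored attenuator. The controllers with memory use quantum data compression \cite{schumacher}, as in algorithmic cooling \cite{sv}.

Section \ref{sec:II} presents the model and the class of controllers. Section \ref{sec:III} derives the entropy balance and the resulting uncertainty relation. Section \ref{sec:IV} treats a single oscillator, and Section \ref{sec:V} shows what can be gained beyond Gaussian control.

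\section{Background and stochastic model}\label{sec:II}

We first describe the oscillators and detectors and recall the Gaussian theory. We then specify the admissible controllers. Throughout, $\hbar=1$ and the quadratures are dimensionless.

\subsection{Oscillators and detectors}

Consider $M$ oscillators on a Hilbert space $\mathbb H$, with total number operator $\hat N$ and quadratures $\hat R=(\hat X_1,\hat P_1,\dots,\hat X_M,\hat P_M)^\top$. Then $[\hat R_j,\hat R_k]=i\Omega_{jk}$, where $\Omega$ is block diagonal with blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. We write $\langle\hat Z\rangle=\tr(\rho\hat Z)$ and $S(\rho)=-\tr(\rho\ln\rho)$. A state has mean $\mu=\langle\hat R\rangle$ and a symmetrized covariance $\Sigma(\rho)$ in the closed convex set
\[
\cC=\{\Sigma=\Sigma^\top\in\mathbb R^{2M\times2M}:\ \Sigma+\tfrac i2\Omega\ge0\}.
\]
All elements of $\cC$ are positive definite.

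The environment acts through finitely many fixed couplings $\hat L_a=\ell_a^\top\hat R$, with $\ell_a\in\mathbb C^{2M}$, observed with efficiencies $\eta_a\in[0,1]$. Baths have $\eta_a=0$. Put
\[
c_a=2\operatorname{Re}\ell_a,\qquad \hat C_a=\hat L_a+\hat L_a^\dagger=c_a^\top\hat R,\qquad g_a=[\hat L_a^\dagger,\hat L_a]=i\ell_a^*\Omega\ell_a\in\mathbb R.
\]
We assume that something is measured, i.e., $\eta_ac_a\ne0$ for some $a$. The conditional state obeys the stochastic master equation \cite{wm}
\begin{equation}\label{eq:sme}
\dd\rho_t=-i[\hat H_t,\rho_t]\dd t+\sum_a\big(\mathcal D_a(\rho_t)\dd t+\sqrt{\eta_a}\,\mathcal H_a(\rho_t)\dd W^a_t\big),
\end{equation}
where the $W^a$ are independent Brownian motions and
\[
\mathcal D_a(\rho)=\hat L_a\rho\hat L_a^\dagger-\tfrac12\{\hat L_a^\dagger\hat L_a,\rho\},\qquad
\mathcal H_a(\rho)=\hat L_a\rho+\rho\hat L_a^\dagger-\langle\hat C_a\rangle\rho .
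\]

The \emph{standard model} has $M=1$ and two detectors, $\sqrt{k_x}\hat X/2$ and $\sqrt{k_p}\hat P/2$, with efficiencies $\eta_x$ and $\eta_p$. It also has a thermal bath with couplings $\sqrt{\gamma(n_{\rm th}+1)}\,\hat a$ and $\sqrt{\gamma n_{\rm th}}\,\hat a^\dagger$, where $\hat a=(\hat X+i\hat P)/\sqrt2$. The setting of \cite{smg} is $\gamma=0$, and position monitoring alone is $k_p=\eta_p=0$.

\subsection{Gaussian states}

We use the following standard facts \cite{wm,serafini}. If $\hat H_t=0$, Gaussian states remain Gaussian, and their covariance obeys the Riccati equation $\dot\Sigma=\cR(\Sigma)$, where
\begin{gather}
\cR(\Sigma)=A\Sigma+\Sigma A^\top+D-\sum_a\eta_ab_ab_a^\top,\qquad b_a=\Sigma c_a-\Omega\operatorname{Im}\ell_a,\label{eq:ric}\\
A=\Omega\sum_a\operatorname{Im}(\bar\ell_a\ell_a^\top),\qquad D=\Omega\sum_a\operatorname{Re}(\bar\ell_a\ell_a^\top)\,\Omega^\top.\nonumber
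\end{gather}
A Hamiltonian $\frac12\hat R^\top\Omega^{-1}Y\hat R$, with $\Omega^{-1}Y$ symmetric, adds $Y\Sigma+\Sigma Y^\top$ to $\cR(\Sigma)$. Linear Hamiltonians only move the mean.

By Williamson's theorem, a symplectic change of quadratures makes any $\Sigma\in\cC$ block diagonal, with blocks $\nu_jI_2$ and $\nu_j\ge\frac12$. The interior of $\cC$ is where all $\nu_j>\frac12$. The Gaussian state of one block has purity $\tau_j=1/(2\nu_j)$. The entropy $s(\Sigma)$ of a Gaussian state is concave in $\Sigma$, and it is the largest entropy of a state on $\mathbb H$ with that covariance. It is smooth in the interior of $\cC$, and in Williamson coordinates its gradient is block diagonal with blocks $\operatorname{artanh}(\tau_j)I_2$. Finally, one oscillator with mean occupation $n$ has entropy at most $1+\ln(1+n)$.

\subsection{Admissible controllers}

The controller may own a quantum memory, with separable Hilbert space $\mathbb K$, on which the couplings do not act. Thus $\rho_t$ and $\hat H_t$ act on $\mathbb H\otimes\mathbb K$. We call the controller \emph{memoryless} if $\mathbb K=\mathbb C$. In either case it may use the entire past record and private randomness.

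To avoid restrictions on $\hat H_t$, we read \eqref{eq:sme} in the interaction picture. A \emph{controller} is a progressively measurable pair of unitaries $U_t$ and states $\rho_t$ such that $\tilde\rho_t=U_t^\dagger\rho_tU_t$ satisfies
\begin{equation}\label{eq:mild}
\dd\tilde\rho_t=\sum_aU_t^\dagger\big(\mathcal D_a(\rho_t)\dd t+\sqrt{\eta_a}\,\mathcal H_a(\rho_t)\dd W^a_t\big)U_t
\end{equation}
as an It\^o equation in the Hilbert--Schmidt class. When $U_t$ is the propagator of $\hat H_t$, this is the mild form of \eqref{eq:sme}. It also covers instantaneous unitaries and direct feedback of the read-outs. The initial state is regarded as part of the controller. A controller is \emph{admissible} if
\begin{itemize}
\item[(A1)] $\E S(\rho_0)<\infty$ and $\E\int_0^T\tr(\rho_t\hat N^2)\dd t<\infty$ for all $T$;
\item[(A2)] $\liminf_{T\to\infty}\E S(\rho_T)/T=0$.
\end{itemize}
Some condition like (A2) is necessary, since otherwise the controller could keep exchanging the oscillators for fresh ones in the ground state. It holds automatically when $\dim\mathbb K<\infty$ and the time-averaged mean energy is bounded, because $S(\rho)\le\ln\dim\mathbb K+M+M\ln(1+\langle\hat N\rangle)$.

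With $\Sigma_t=\Sigma(\rho_t)$, define the averaged conditional covariance and second moments
\[
\bar\Sigma_T=\frac1T\int_0^T\E\Sigma_t\,\dd t,\qquad
\bar V_T=\frac1T\int_0^T\E(\Sigma_t+\mu_t\mu_t^\top)\dd t\ \ge\ \bar\Sigma_T .
\]
For $G>0$, the long-run cost is $\cE_G=\limsup_{T\to\infty}\tr(G\bar V_T)$. For one oscillator, $\cE_{I/2}=\bar n+\frac12$ is the mean energy in units of $\hbar\omega$, and $\bar n$ is the long-run occupation.

\section{Dynamics of the state entropy}\label{sec:III}

Under a nonlinear Hamiltonian the covariance obeys no closed equation. The entropy, however, is not changed by any Hamiltonian. We show that its drift is bounded below by a convex function of the covariance alone.

\subsection{The Gaussian entropy rate}

For $\Sigma\in\cC$ and $0<u<1$, the matrix $\Sigma^{(u)}=\Sigma+i(\frac12-u)\Omega$ is positive definite. Define
\begin{equation}\label{eq:f}
f_u(\Sigma;\ell)=(\Omega\ell)^*(\Sigma^{(u)})^{-1}\Omega\ell=\max_{w\in\mathbb C^{2M}}\big\{2\operatorname{Re}(iw^*\Omega\ell)-w^*\Sigma^{(u)}w\big\},
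\end{equation}
and $\sigma:\cC\to(-\infty,\infty]$ by
\begin{equation}\label{eq:sigma}
\sigma(\Sigma)=\sum_a(1-\eta_a)\Big[g_a+\int_0^1uf_u(\Sigma;\ell_a)\dd u\Big]
-\sum_a\frac{\eta_a}2\Big[c_a^\top\Sigma c_a-\int_0^1u(1-u)f_u(\Sigma;c_a)\dd u\Big],
\end{equation}
with $0\cdot\infty=0$. Let $\cA=\{\Sigma\in\cC:\sigma(\Sigma)\le0\}$ and $\phi(\tau)=\operatorname{artanh}(\tau)/\tau$.

\begin{prop}\label{prop:sigma}
The following statements hold.
\begin{itemize}
\item[i)] The function $\sigma$ is convex and lower semicontinuous. For $\Delta\ge0$,
\begin{equation}\label{eq:mono}
\sigma(\Sigma+\Delta)\le\sigma(\Sigma)-\tfrac12\textstyle\sum_a\eta_ac_a^\top\Delta c_a .
\end{equation}
\item[ii)] In the interior of $\cC$, $\sigma(\Sigma)=\tr(\nabla s(\Sigma)\cR(\Sigma))$. That is, $\sigma$ is the rate of change of the Gaussian entropy along the Riccati flow.
\item[iii)] Let $M=1$, $\tau=1/(2\sqrt{\det\Sigma})$ and $\Phi(\Sigma)=\frac12\tr(\Sigma^{-1}\cR(\Sigma))$. Then
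\begin{equation}\label{eq:Phi}
\Phi(\Sigma)=\sum_a\Big[(1-\eta_a)(2\tau^2\ell_a^*\Sigma\ell_a+g_a)-\frac{\eta_a}2(1-\tau^2)c_a^\top\Sigma c_a\Big].
\end{equation}
Moreover, $\sigma=\phi(\tau)\Phi$ for $\tau<1$, and $\cA=\{\Sigma\in\cC:\Phi(\Sigma)\le0\}$.
\end{itemize}
\end{prop}

\begin{proof}
By \eqref{eq:f}, $f_u$ is nonnegative, continuous, convex and nonincreasing in $\Sigma$. This and Fatou's lemma give i).

All expressions in ii) and iii) are invariant under a symplectic change of quadratures, so we use Williamson coordinates. They then split into sums over blocks and couplings. Fix a block $\nu I_2$ and one coupling. Let $\ell,c$ be its components in this block, $g=i\ell^*\Omega\ell$, $\tau=1/(2\nu)$ and $y=1-2u$. Since $(i\Omega)^2=I$,
\[
f_u(\nu I;\ell)=\frac{4\tau^2(\nu|\ell|^2-yg/2)}{1-\tau^2y^2}.
\]
For $\tau<1$ we have $\int_{-1}^1(1-\tau^2y^2)^{-1}\dd y=2\phi(\tau)$, and hence
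\[
g+\int_0^1uf_u(\nu I;\ell)\dd u=\phi(\tau)(\tau|\ell|^2+g),\qquad
\nu|c|^2-\int_0^1u(1-u)f_u(\nu I;c)\dd u=\phi(\tau)(1-\tau^2)\nu|c|^2 .
\]
On the other hand, the contribution of this coupling to the trace of this block of \eqref{eq:ric} is
\[
2\nu g+|\ell|^2-\eta\big(\nu^2|c|^2+|\operatorname{Im}\ell|^2+2\nu g\big)
=\frac1\tau\Big[(1-\eta)(\tau|\ell|^2+g)-\frac\eta2(1-\tau^2)\nu|c|^2\Big].
\]
Multiplying by $\operatorname{artanh}\tau$ gives ii). Multiplying by $\tau$ gives \eqref{eq:Phi} and $\sigma=\phi\Phi$.

It remains to compare the signs of $\sigma$ and $\Phi$ on the boundary of $\cC$. Both are nonincreasing along the ray $\zeta\Sigma$, $\zeta\ge1$, and they have the same sign for $\zeta>1$. Let $\zeta\downarrow1$, using the continuity of $\Phi$ and the lower semicontinuity of $\sigma$.
\end{proof}

In particular, $\cA$ is nonempty, closed and convex.

\subsection{Entropy balance for arbitrary states}

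Let $\rho$ be a state on $\mathbb H\otimes\mathbb K$ with $\langle\hat N^2\rangle<\infty$. Let $\lambda_i$ be its eigenvalues, and let $Z_{ij}$ denote matrix elements in an eigenbasis. Double sums run over pairs with $\lambda_i+\lambda_j>0$. For such pairs one of the two eigenvectors lies in the domain of $\hat N$, so the matrix elements of $\hat R$ are defined. Introduce the quantum Fisher informations \cite{petz,lr}
\[
F_u(\rho;\hat L)=\sum_{i,j}\frac{(\lambda_i-\lambda_j)^2}{u\lambda_i+(1-u)\lambda_j}\,|L_{ij}|^2,
\]
and set
\begin{equation}\label{eq:h}
h(\rho)=\sum_a(1-\eta_a)\Big[g_a+\int_0^1uF_u(\rho;\hat L_a)\dd u\Big]
-\sum_a\frac{\eta_a}2\Big[c_a^\top\Sigma(\rho)c_a-\int_0^1u(1-u)F_u(\rho;\hat C_a)\dd u\Big].
\end{equation}
The regularization in the next proof and the cancellation \eqref{eq:cancel} appear, in finite dimensions, in \cite{gough}.

\begin{prop}\label{prop:balance}
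Every controller satisfying (A1) obeys
\[
\E S(\rho_T)-\E S(\rho_0)\ge\E\int_0^Th(\rho_t)\dd t\qquad\text{for all }T>0.
\]
\end{prop}

\begin{proof}
For $0<\epsilon\le1$, let
\[
S_\epsilon(\rho)=\sum_i\big[\epsilon\ln\epsilon-(\lambda_i+\epsilon)\ln(\lambda_i+\epsilon)\big].
\]
Each summand is at least $-2\lambda_i$ and increases to $-\lambda_i\ln\lambda_i$ as $\epsilon\downarrow0$. Thus $-2\le S_\epsilon\uparrow S$.

On states, $S_\epsilon(\rho)=-1-\ln\epsilon-\tr(\rho^2q_\epsilon(\rho))$, where $q_\epsilon(x)=[(x+\epsilon)\ln(1+x/\epsilon)-x]/x^2$ is analytic off $(-\infty,-\epsilon]$. Consider the self-adjoint operators within Hilbert--Schmidt distance $\epsilon/2$ of the set of states. By the holomorphic functional calculus, this expression is smooth with bounded derivatives on that convex neighborhood. Its first and second differentials at a state, in the direction $B$, are
\[
-\tr\big(\ln(1+\rho/\epsilon)B\big)\quad\text{and}\quad-\sum_{i,j}\Lambda_{ij}|B_{ij}|^2,\qquad
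\Lambda_{ij}=\int_0^1\frac{\dd u}{u\lambda_i+(1-u)\lambda_j+\epsilon}.
\]
We need the second differential only for $B=\mathcal H_a(\rho)$, whose entries vanish when $\lambda_i=\lambda_j=0$. The trace norms of $\mathcal D_a(\rho)$ and $\mathcal H_a(\rho)$ are at most a constant times $(1+\langle\hat N^2\rangle)^{1/2}$. By (A1), It\^o's formula in Hilbert space \cite{dpz} applies to \eqref{eq:mild}, and the stochastic integrals have mean zero. The functional is unitarily invariant, so $U_t$ drops out and
\begin{equation}\label{eq:ito}
\E S_\epsilon(\rho_T)-\E S_\epsilon(\rho_0)=\E\int_0^Th_\epsilon(\rho_t)\dd t .
\end{equation}
Since $\ln(\lambda_j+\epsilon)-\ln(\lambda_i+\epsilon)=\Lambda_{ij}(\lambda_j-\lambda_i)$, one coupling contributes to $h_\epsilon$ the absolutely convergent sum
\[
\sum_{i,j}\Lambda_{ij}\Big[\lambda_j(\lambda_j-\lambda_i)|L_{ij}|^2-\frac\eta2|\lambda_jL_{ij}+\lambda_i\bar L_{ji}|^2\Big].
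\]
Here and below $\hat L$ and $\hat C$ are centered at their means, which does not affect the first term. Symmetrize a fraction $\eta$ of that term in $i,j$, and use
\begin{equation}\label{eq:cancel}
\lambda_j(\lambda_j-\lambda_i)|x|^2+\lambda_i(\lambda_i-\lambda_j)|y|^2-|\lambda_jx+\lambda_iy|^2=-\lambda_i\lambda_j|x+y|^2
\end{equation}
with $x=L_{ij}$ and $y=\bar L_{ji}$. The contribution becomes
\begin{equation}\label{eq:heps}
(1-\eta)\sum_{i,j}\Lambda_{ij}\lambda_j(\lambda_j-\lambda_i)|L_{ij}|^2-\frac\eta2\sum_{i,j}\Lambda_{ij}\lambda_i\lambda_j|C_{ij}|^2 .
\end{equation}

With $m=u\lambda_i+(1-u)\lambda_j$, we have the identities
\begin{equation}\label{eq:ids}
\frac{\lambda_j(\lambda_j-\lambda_i)}m=\lambda_j-\lambda_i+\frac{u(\lambda_i-\lambda_j)^2}m,\qquad
\frac{\lambda_i\lambda_j}m=(1-u)\lambda_i+u\lambda_j-\frac{u(1-u)(\lambda_i-\lambda_j)^2}m .
\end{equation}
They imply $\Lambda_{ij}\lambda_j(\lambda_j-\lambda_i)\ge-\lambda_i$ and $\Lambda_{ij}\lambda_i\lambda_j\le(\lambda_i+\lambda_j)/2$. So the negative terms of \eqref{eq:heps} are dominated, uniformly in $\epsilon$, by a series whose sum is at most a constant times $\tr\Sigma(\rho)$. The positive terms increase as $\epsilon\downarrow0$. We may therefore pass to the limit termwise. Now
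\[
\sum_{i,j}(\lambda_j-\lambda_i)|L_{ij}|^2=g,\qquad \sum_{i,j}\frac{\lambda_i+\lambda_j}2|C_{ij}|^2=c^\top\Sigma(\rho)c,
\]
so \eqref{eq:ids} gives $h_\epsilon(\rho)\to h(\rho)$. Finally, let $\epsilon\downarrow0$ in \eqref{eq:ito}. Use monotone convergence on the left, and Fatou's lemma on the right with the integrable lower bound $-\text{const}\cdot\tr\Sigma_t$.
\end{proof}

\subsection{An uncertainty relation for inefficient detectors}

Let $\hat Z$ be bounded, or affine in $\hat R$. Then $\langle[\hat Z^\dagger,\hat L]\rangle=\sum_{i,j}(\lambda_j-\lambda_i)\bar Z_{ij}L_{ij}$, with products understood as quadratic forms. The Cauchy--Schwarz inequality gives the Cram\'er--Rao bound
\begin{equation}\label{eq:cr}
|\langle[\hat Z^\dagger,\hat L]\rangle|^2\le F_u(\rho;\hat L)\,\big(u\langle\hat Z\hat Z^\dagger\rangle+(1-u)\langle\hat Z^\dagger\hat Z\rangle\big).
\end{equation}
Every Fisher information enters \eqref{eq:h} with a nonnegative weight, for the observed and the unobserved channels alike. This is why \eqref{eq:cr} suffices for the main inequality.

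\begin{thm}\label{thm:main}
Every controller satisfying (A1) obeys
\begin{equation}\label{eq:main}
\sigma(\bar V_T)\le\sigma(\bar\Sigma_T)\le\frac{\E S(\rho_T)-\E S(\rho_0)}T\qquad\text{for all }T>0 .
\end{equation}
If the controller is admissible, then each of $\lim_{T\to\infty}\bar\Sigma_T$ and $\lim_{T\to\infty}\bar V_T$ lies in $\cA$ whenever it exists. Whether or not these limits exist, for every $G>0$,
\begin{equation}\label{eq:cost}
\cE_G\ge\cE_G^\star:=\min_{\Sigma\in\cA}\tr(G\Sigma).
\end{equation}
\end{thm}

\begin{proof}
Take $\hat Z=w^\top(\hat R-\mu)$ and $\hat L=\ell^\top\hat R$ in \eqref{eq:cr}. This gives $|w^*\Omega\ell|^2\le F_u(\rho;\hat L)\,w^*\Sigma^{(u)}w$. The choice $w=(\Sigma^{(u)})^{-1}\Omega\ell$ yields $F_u(\rho;\hat L)\ge f_u(\Sigma(\rho);\ell)$. Comparing \eqref{eq:h} with \eqref{eq:sigma}, we obtain
\begin{equation}\label{eq:extremal}
h(\rho)\ge\sigma(\Sigma(\rho)).
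\end{equation}
Proposition \ref{prop:balance} and Jensen's inequality give the second inequality in \eqref{eq:main}. The first follows from \eqref{eq:mono}.

By (A2), $\E S(\rho_T)/T\to0$ along some sequence $T\to\infty$. By lower semicontinuity, all limit points of $\bar\Sigma_T$ and $\bar V_T$ along this sequence lie in $\cA$. If $\cE_G<\infty$, then $\bar V_T$ is bounded for large $T$, so it has such a limit point. This gives \eqref{eq:cost}.
\end{proof}

\section{Regulation of a single oscillator}\label{sec:IV}

For one oscillator, the bound \eqref{eq:cost} is reached by Gaussian control. We show this for general linear detectors and baths, specialize to the standard model, and then turn to transients.

\subsection{Steady-state regulation}

The Hamiltonian below is chosen as in the theory of stabilizable Gaussian states \cite{rg}, applied here to the Riccati equation.

\begin{thm}\label{thm:one}
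Let $M=1$. For every $\Sigma\in\cA$ there is a covariance $\Sigma_\infty\le\Sigma$ that is a stationary solution of the Riccati equation for some constant quadratic Hamiltonian. For every $G>0$, the infimum of $\cE_G$ over all admissible controllers equals $\cE_G^\star$. It is approached without memory, from a Gaussian initial state, by a constant quadratic Hamiltonian together with linear feedback of the conditional mean.
\end{thm}

\begin{proof}
We have $\Phi(\Sigma)\le0$. The multiple $\Sigma'=\tau\Sigma$ has determinant $\frac14$, so \eqref{eq:Phi} gives
\[
\Phi(\Sigma')=2\sum_a(1-\eta_a)\,\ell_a^*(\Sigma'+\tfrac i2\Omega)\ell_a\ge0 .
\]
Hence $\Phi(\Sigma_\infty)=0$ for some $\Sigma_\infty=\zeta\Sigma$ with $\tau\le\zeta\le1$. The $2\times2$ matrix $Y=-\frac12\cR(\Sigma_\infty)\Sigma_\infty^{-1}$ is then traceless, so $\Omega^{-1}Y$ is symmetric. Moreover, $Y\Sigma_\infty+\Sigma_\infty Y^\top+\cR(\Sigma_\infty)=0$, which proves the first claim.

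Start from the centered Gaussian state with covariance $\Sigma_\infty$, and apply
\[
\hat H_t=\tfrac12\hat R^\top\Omega^{-1}Y\hat R-\kappa\,\hat R^\top\Omega^{-1}\mu_t .
\]
Then $\Sigma_t=\Sigma_\infty$, and $\dd\mu_t=(A+Y-\kappa I)\mu_t\dd t+\sum_a\sqrt{\eta_a}\,b_a\dd W_t^a$ with constant $b_a$. This controller is admissible, and $\E|\mu_t|^2=O(1/\kappa)$ uniformly in $t$ for large $\kappa$. Take $\Sigma$ to be a minimizer in \eqref{eq:cost} and let $\kappa\to\infty$.
\end{proof}

\begin{cor}\label{cor:cool}
Consider the standard model under any admissible controller, and let $\eta=\max(\eta_x,\eta_p)$.
\begin{itemize}
\item[i)] If $\gamma=0$ and $\bar\Sigma=\lim\bar\Sigma_T$ exists, with diagonal entries $\bar v^x,\bar v^p$, then
\[
\det\bar\Sigma\ \ge\ \frac14\,\frac{k_x\bar v^x+k_p\bar v^p}{\eta_xk_x\bar v^x+\eta_pk_p\bar v^p}\ \ge\ \frac1{4\eta}.
\]
\item[ii)] If $\gamma=0$ or $n_{\rm th}\ge n_\eta$, then $\bar n\ge n_\eta$. In particular, $\bar n<1$ then requires $\eta>1/9$.
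\end{itemize}
If $\gamma=0$ and all detectors of positive strength have efficiency $\eta$, the infimum of $\bar n$ is exactly $n_\eta$.
\end{cor}

\begin{proof}
For the standard model, \eqref{eq:Phi} reads
\begin{equation}\label{eq:standard}
\Phi(\Sigma)=\tfrac12k_x(\tau^2-\eta_x)v^x+\tfrac12k_p(\tau^2-\eta_p)v^p+\gamma\big((2n_{\rm th}+1)\tau^2\tr\Sigma-1\big).
\end{equation}
With $\gamma=0$, the condition $\Phi(\bar\Sigma)\le0$ is the first inequality in i), and the second is immediate.

For ii), note that $\tau\tr\Sigma\ge1$. If $\tau>\sqrt\eta$, the detector terms in \eqref{eq:standard} have a positive sum and the bath term is nonnegative. Thus $\tau\le\sqrt\eta$ on $\cA$, and there $\frac12\tr\Sigma\ge1/(2\sqrt\eta)=n_\eta+\frac12$. In the last case, $\Phi$ vanishes at $I/(2\sqrt\eta)$, and Theorem \ref{thm:one} applies.
\end{proof}

Theorem \ref{thm:one} also bears on the engines proposed as a future direction in \cite{smg}. In the standard model, the bath and the detectors supply energy at the mean rate $\gamma(n_{\rm th}-\bar n)+(k_x+k_p)/8$. In steady operation the controller removes all of it. The largest extracted power therefore corresponds to the smallest $\bar n$, and is approached by Gaussian control.

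\subsection{Transient response}

A nonlinear controller might still cool more cheaply on the way to the steady state. For identical detectors this is not the case. As in \cite{smg}, we start above the stationary covariance.

\begin{prop}\label{prop:transient}
Consider the standard model with $k_x=k_p=k$ and $\eta_x=\eta_p=\eta$. Let $\nu_tI$ be the Riccati solution,
\[
\dot\nu_t=k/4-\eta k\nu_t^2+\gamma(n_{\rm th}+\tfrac12-\nu_t),
\]
with $\nu_0$ above the positive stationary value. Every memoryless controller that satisfies (A1) and starts from a Gaussian state of covariance $\nu_0I$ obeys
\[
\int_0^T\tfrac12\E\tr\Sigma_t\,\dd t\ge\int_0^T\nu_t\,\dd t\qquad\text{for all }T>0.
\]
Equality holds for the uncontrolled harmonic oscillator.
\end{prop}

\begin{proof}
Write $s(\nu)$ and $\sigma(\nu)$ for the values at $\nu I$, and let $x_t=\frac12\E\tr\Sigma_t-\nu_t$. Both functions are invariant under rotations of phase space, $s$ is concave, and $\sigma$ is convex. Hence $\E S(\rho_t)\le s(\nu_t+x_t)$ and $\E\sigma(\Sigma_t)\ge\sigma(\nu_t+x_t)$. By Proposition \ref{prop:balance} and \eqref{eq:extremal}, for almost every $t$,
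\[
s(\nu_t+x_t)-s(\nu_0)\ge\int_0^t\sigma(\nu_r+x_r)\dd r .
\]
By Proposition \ref{prop:sigma} ii), equality holds with $x$ replaced by $0$. Subtract this equality, and bound $s$ and $\sigma$ by their tangent lines. This gives
\[
s'(\nu_t)x_t\ge-y_t,\qquad y_t:=\int_0^ta_rx_r\dd r,\qquad a_t:=-\sigma'(\nu_t).
\]
Here $a_t>0$ by \eqref{eq:mono}, and $\dot a_t\ge0$ because $\sigma$ is convex and $\nu_t$ decreases. Thus $\dot y_t\ge-a_ty_t/s'(\nu_t)$ with $y_0=0$, which implies $y_t\ge0$. Integration by parts now gives
\[
\int_0^Tx_t\dd t=\frac{y_T}{a_T}+\int_0^T\frac{y_t\dot a_t}{a_t^2}\dd t\ge0 .
\]
For the uncontrolled oscillator, $\Sigma_t=\nu_tI$ and $x_t=0$.
\end{proof}

\section{Regulation beyond Gaussian control}\label{sec:V}

Theorem \ref{thm:main} only constrains the total entropy budget. It leaves room to extract entropy from one oscillator on behalf of another, or at one time on behalf of another. We show that a controller with memory can use all of this room, and we deduce the exact limits for several oscillators and for purity.

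\subsection{Attaining the entropy budget}

The controller in the next proposition uses an infinite-dimensional memory and instantaneous unitaries. Between these unitaries, \eqref{eq:sme} has linear couplings and no Hamiltonian. Its solution is then standard \cite{bh,mr}, and its average over the record is a Gaussian channel.

\begin{prop}\label{prop:achieve}
Let $\Sigma^1,\dots,\Sigma^r$ lie in the interior of $\cC$, with $\sum_i\sigma(\Sigma^i)<0$. For all small $\delta>0$ there is an admissible controller with the following property. On successive time intervals of length $\delta$, the unconditional state of the oscillators is centered Gaussian with covariance $\Sigma^i+O(\delta)$, where $i$ runs cyclically through $1,\dots,r$.
\end{prop}

\begin{proof}
Let $\theta_i$ be the centered Gaussian state with covariance $\Sigma^i$. The memory contains registers that are copies of $\mathbb H$. To \emph{expose} a register of kind $i$, swap it with the oscillators and wait for a time $\delta$. Then displace by minus the Kalman mean, computed from this piece of the record as if the input were $\theta_i$, and swap back.

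Averaged over the record, exposure is a fixed channel on the register. It maps $\theta_i$ to the centered Gaussian state $\theta_i'$ whose covariance is the Riccati solution at time $\delta$ started at $\Sigma^i$. Call $r$ registers, one of each kind, a \emph{block}. Put $\theta=\bigotimes_i\theta_i$ and $\theta'=\bigotimes_i\theta_i'$. By Proposition \ref{prop:sigma} ii),
\[
S(\theta')-S(\theta)=\delta\sum_i\sigma(\Sigma^i)+o(\delta).
\]
So for small $\delta$ we can fix $s_0$ with $S(\theta')<s_0<S(\theta)$.

The controller runs in cycles $K=1,2,\dots$. Cycle $K$ begins with $K$ blocks in the unconditional state $\theta^{\otimes K}$. At time zero, everything other than the first block is in a pure state. The controller exposes the $Kr$ registers in turn, which gives the stated covariances and leaves the blocks in the state $\theta'^{\otimes K}$. We must convert this unitarily into $\theta^{\otimes(K+1)}$ while setting aside little entropy. We use two facts.
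\begin{itemize}
\item[a)] Let $\Pi$ be the spectral projector of $\theta'^{\otimes K}$ for eigenvalues at least $e^{-Ks_0}$. Its rank is at most $e^{Ks_0}$. By the law of large numbers, $\tr(\Pi\theta'^{\otimes K})\to1$.
\item[b)] Fix an eigenbasis of $\theta$. A \emph{type subspace} is the span of all permutations of a product of $K+1$ basis vectors. The state $\theta^{\otimes(K+1)}$ is a mixture of the maximally mixed states on these subspaces. Under the mixing weights, the dimension exceeds $e^{Ks_0}$ with probability tending to one. Indeed, the dimension is a multinomial coefficient, which can only decrease if all but finitely many basis labels are merged. We can merge so that the entropy still exceeds $s_0$, and then apply Stirling's formula and the law of large numbers.
\end{itemize}
The controller draws a type subspace $\mathbb T$ with these weights, independently of the past. If $\dim\mathbb T\le e^{Ks_0}$, it replaces $\Pi$ by $0$. It adjoins a new block and a waste register, both in pure blank states, and applies the following isometry. The range of $\Pi$ is mapped into $\mathbb T$, and the waste stays blank. Vectors orthogonal to the range of $\Pi$ are moved into the waste, orthogonally to its blank state, and the $K+1$ blocks are left in a fixed vector of $\mathbb T$. The domain and range have infinite codimension, so this isometry extends to a unitary. Lastly, the controller applies an independent Haar-random unitary on $\mathbb T$. The unconditional state of the blocks is now exactly $\theta^{\otimes(K+1)}$.

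Since $\Pi$ commutes with $\theta'^{\otimes K}$, the unconditional state of the waste is
\[
(1-\epsilon_K)|\text{blank}\rangle\langle\text{blank}|\oplus\omega_K,\qquad 0\le\omega_K\le\theta'^{\otimes K},\qquad \tr\omega_K=\epsilon_K\to0 .
\]
Each of the $KrM$ modes of $\omega_K/\epsilon_K$ has mean occupation $O(1/\epsilon_K)$. So the entropy of the waste is at most
\[
\ln2+\epsilon_KKrM\big(\ln(1/\epsilon_K)+O(1)\big)=o(K).
\]
Cycle $K$ ends at time $T=r\delta K(K+1)/2$. By concavity and subadditivity,
\[
\E S(\rho_T)\le S(\E\rho_T)\le O(K)+\sum_{j\le K}o(j)=o(T),
\]
which is (A2). Condition (A1) holds because $S(\rho_0)=S(\theta)$ and the unconditional state of the oscillators is Gaussian with bounded covariance.
\end{proof}

\subsection{Several oscillators}

\begin{thm}\label{thm:region}
Let $M\ge1$, and allow all admissible controllers, including those with unbounded memory and instantaneous unitaries. The closure of the set of attainable limits $\lim_{T\to\infty}\bar V_T$ is $\cA$. For every $G>0$, the infimum of $\cE_G$ is the value $\cE_G^\star$ of the convex program \eqref{eq:cost}.
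\end{thm}

\begin{proof}
Theorem \ref{thm:main} gives one inclusion and the lower bound. Conversely, let $\Sigma\in\cA$ and $\epsilon>0$. Then $\Sigma+\epsilon I$ is interior to $\cC$, and $\sigma(\Sigma+\epsilon I)<0$ by \eqref{eq:mono}. Apply Proposition \ref{prop:achieve} with $r=1$. The unconditional covariance is periodic in time, so $\lim\bar V_T$ exists and equals $\Sigma+\epsilon I+O(\delta)$. Let $\delta\to0$ and then $\epsilon\to0$.
\end{proof}

For example, suppose there is no bath and both quadratures of oscillator $j$ are monitored with strength $k_j$ and efficiency $\eta_j$. Then $\sigma$ is invariant under separate rotations of the oscillators. By convexity, it suffices to consider covariances with diagonal blocks $(n_j+\frac12)I_2$ and no correlations. By \eqref{eq:standard}, positive long-run occupations $n_1,\dots,n_M$ can be approached if and only if
\[
\sum_{j=1}^Mk_j\big(1-\eta_j(2n_j+1)^2\big)\ln\Big(1+\frac1{n_j}\Big)\le0 .
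\]
For $M=1$ this is $n_1\ge n_\eta$. For $M=2$, one oscillator can be brought arbitrarily close to its ground state at any positive efficiencies, provided the other is kept hot enough.

A strict gain over Gaussian control needs no memory. The next proposition uses the observation of \cite{bfh} that a non-Gaussian unitary can lower the energy of two thermal modes when no Gaussian unitary can.

\begin{prop}\label{prop:two}
Let $M=2$, with no bath, and let all four quadratures be monitored with strength $k$ and efficiency $\eta\in(0,1)$. Start from the product of two thermal states with occupation $n_\eta$. Under any quadratic feedback Hamiltonian on $\mathbb H$, both mean occupations stay at or above $n_\eta$. However, there is a memoryless admissible controller for which $\E\langle2\hat N_1+\hat N_2\rangle=3n_\eta$ at all times, while the long-run occupation of the first oscillator is below $n_\eta$. It therefore achieves a strictly lower long-run value of $\omega_1\hat N_1+\omega_2\hat N_2$ whenever $\omega_1>2\omega_2>0$.
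\end{prop}

\begin{proof}
Under quadratic Hamiltonians, $\dot\Sigma=Y_t\Sigma+\Sigma Y_t^\top+\frac k4I-\eta k\Sigma^2$. Hence $\sqrt\eta\,\Sigma_t$ solves the Riccati equation for ideal detectors of strength $\sqrt\eta\,k$, started at the vacuum. It therefore stays in $\cC$, and each of its diagonal blocks has trace at least one. This is the first claim.

For the second, let $\dd y^j=\mu^j\dd t+\dd W^j/\sqrt{\eta k}$ be the read-out of quadrature $j$. Feed it back as the displacement $-\frac12k\sqrt\eta\,\dd y^j$ of that quadrature. This is Markovian feedback \cite{wm}. The unconditional state follows a Gaussian semigroup with drift matrix $-\frac12k\sqrt\eta\,I$ and diffusion matrix $\frac k2I$. That is, each oscillator relaxes at rate $k\sqrt\eta$ to the thermal state with occupation $n_\eta$.

At all multiples of a period $T_0$, apply the unitary that exchanges the Fock states $|1,0\rangle$ and $|0,2\rangle$ and fixes the others. It commutes with $2\hat N_1+\hat N_2$, whose mean thus stays at $3n_\eta$. It also keeps fourth moments finite, so the controller is admissible.

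Sets of states with bounded mean energy are compact in trace norm, so the relaxation is uniform on them. For large $T_0$, the state before each exchange is therefore close to the thermal one. In that state the populations of $|1,0\rangle$ and $|0,2\rangle$ are $(1-z)^2z$ and $(1-z)^2z^2$, with $z=n_\eta/(1+n_\eta)\in(0,1)$. So each exchange lowers $\E\langle\hat N_1\rangle$ by at least a fixed positive amount. Between exchanges, $\E\langle\hat N_1\rangle-n_\eta$ decays at rate $k\sqrt\eta$ without changing sign. Its long-run average is thus strictly negative.
\end{proof}

\subsection{The energy cost of purity}

We return to the setting of \cite{smg}, where the stationary Gaussian purity is at most $\sqrt{\max(\eta_x,\eta_p)}$. Let $p_t=\tr[(\tr_{\mathbb K}\rho_t)^2]$ be the conditional purity of the oscillator. Let $\cE(\epsilon)$ be the infimum of the mean energy $\cE_{I/2}$ over all admissible controllers such that
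\[
\liminf_{T\to\infty}\frac1T\int_0^T\E p_t\,\dd t\ge1-\epsilon .
\]

\begin{thm}\label{thm:purity}
Consider the standard model with $\gamma=0$, $k_x,k_p>0$ and $\eta_x,\eta_p\in(0,1)$. Allow unbounded memory and instantaneous unitaries. Then $\cE(\epsilon)$ is finite for every $\epsilon>0$, and
\[
\lim_{\epsilon\to0}\frac{\cE(\epsilon)}{\ln(1/\epsilon)}=\frac{\sqrt{(1-\eta_x)(1-\eta_p)k_xk_p}}{4\max(\eta_xk_x,\eta_pk_p)} .
\]
For identical detectors the limit is $(1-\eta)/(4\eta)$.
\end{thm}

\begin{proof}
Put $l_x=(1-\eta_x)k_x$, $l_p=(1-\eta_p)k_p$, $\alpha=\sqrt{l_xl_p}$ and $\beta=\max(\eta_xk_x,\eta_pk_p)$.

We begin with the lower bound. By \eqref{eq:h},
\begin{equation}\label{eq:hlow}
h(\rho)+\frac\beta2\tr\Sigma(\rho)\ge\frac14\int_0^1u\big(l_xF_u(\rho;\hat X)+l_pF_u(\rho;\hat P)\big)\dd u\ge0 .
\end{equation}
Suppose $\varrho=\tr_{\mathbb K}\rho$ has purity at least $1-\xi$, where $0<\xi<\frac14$. Its largest eigenvalue $\lambda$ is then at least $1-\xi$. Let $\psi$ be the corresponding unit eigenvector, and put
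\[
\chi=(\hat X-\langle\psi|\hat X|\psi\rangle)\psi,\qquad \hat Z=|\chi\rangle\langle\psi|\otimes I .
\]
Since $\chi\perp\psi$, we have $\langle\hat Z\hat Z^\dagger\rangle=\langle\chi|\varrho|\chi\rangle\le\xi\|\chi\|^2$. Also $\langle\hat Z^\dagger\hat Z\rangle\le\|\chi\|^2$, and
\[
\langle[\hat Z^\dagger,\hat X]\rangle=\lambda\|\chi\|^2-\langle\chi|\varrho|\chi\rangle\ge(1-2\xi)\|\chi\|^2 .
\]
As $\|\chi\|^2=\operatorname{Var}_\psi\hat X$, inequality \eqref{eq:cr} gives
\[
F_u(\rho;\hat X)\ge\frac{(1-2\xi)^2\operatorname{Var}_\psi\hat X}{\xi+1-u},
\]
and likewise for $\hat P$. Heisenberg's inequality gives $l_x\operatorname{Var}_\psi\hat X+l_p\operatorname{Var}_\psi\hat P\ge\alpha$. Moreover, $\int_0^1u(\xi+1-u)^{-1}\dd u\ge\ln(1/\xi)-1$. So for such states the left side of \eqref{eq:hlow} is at least $\frac\alpha4(1-2\xi)^2(\ln(1/\xi)-1)$.

For large $T$, Markov's inequality shows that $p_t\ge1-\xi$ for an expected fraction at least $1-2\epsilon/\xi$ of $[0,T]$. Average \eqref{eq:hlow}, and use Proposition \ref{prop:balance} along the sequence provided by (A2). This gives
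\[
\beta\,\cE(\epsilon)\ge\frac\alpha4\Big(1-\frac{2\epsilon}\xi\Big)(1-2\xi)^2\Big(\ln\frac1\xi-1\Big).
\]
With $\xi=\epsilon\ln(1/\epsilon)$, the right side is $(\alpha/4+o(1))\ln(1/\epsilon)$.

For the upper bound, assume by symmetry that $\beta=\eta_xk_x$, and let $r=\lceil3/\epsilon\rceil$. Take $r-1$ copies of the nearly pure covariance
\[
\Sigma^{\rm c}=\frac1{2\tau}\operatorname{diag}\Big(\sqrt{l_p/l_x},\sqrt{l_x/l_p}\Big),\qquad\tau=1-\epsilon/3,
\]
and one copy of the hot covariance $\Sigma^{\rm h}=\operatorname{diag}(v,1)$. By \eqref{eq:standard} and $\sigma=\phi\Phi$,
\[
\sigma(\Sigma^{\rm c})\le\frac{\alpha\phi(\tau)}{2\tau}=\Big(\frac\alpha4+o(1)\Big)\ln\frac1\epsilon,\qquad
\sigma(\Sigma^{\rm h})=-\frac{\beta v}2+O(1)\quad\text{as }v\to\infty .
\]
So the $r$ rates have a negative sum for some $v=(1+o(1))\,r\alpha\ln(1/\epsilon)/(2\beta)$. Apply Proposition \ref{prop:achieve}, with $\delta$ small depending on $\epsilon$. The mean energy is
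\[
\frac v{2r}+O(1)=\Big(\frac\alpha{4\beta}+o(1)\Big)\ln\frac1\epsilon .
\]
Purity is convex, so $\E p_t$ is at least the purity of the unconditional state. Its time average is thus at least $(1-1/r)\tau-O(\delta)\ge1-\epsilon$.
\end{proof}

\section{CONCLUSIONS}

We determined the long-run limits that fixed linear detectors and baths place on Hamiltonian feedback, assuming finite fourth moments and no storage of entropy at a positive rate. For one oscillator, the covariance limits given by the Riccati equation hold for all such controllers. For several oscillators and for purity, Gaussian control can be surpassed, and the entropy balance gives the correct limits.

The attainability parts of Theorems \ref{thm:region} and \ref{thm:purity} use an unbounded memory and instantaneous unitaries. We have not shown that the same values can be approached without memory or with Hamiltonians of bounded strength, although the lower bounds apply to both cases. Photon counting and record-dependent detector settings are also outside the present model.

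\end{document}
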